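# Losing Qudits from Nearly Critical $\mathbb Z_q$ Toric Codes: A Threshold Theorem from the Higher Nishimori Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** The wavefunction-deformed $\mathbb Z_q$ toric code stores quantum information up to the critical point $\beta_c$ of the $q$-state Potts model. We ask whether the fraction of qudits it can afford to lose shrinks to zero as $\beta\to\beta_c$, and prove that it does not. On the square-lattice torus, for every $q\ge2$, independent loss at known locations is correctable below a rate $\varepsilon_*(q)>0$ that is the same for all $0\le\beta<\beta_c$. The recovery is noiseless and need not be efficient, and our value of $\varepsilon_*$ is very small. The proof shows that sufficiently sparse perfect measurements are less informative than noisy measurements on a *higher* Nishimori line. For the ferromagnetic Potts model on any bounded-degree graph, this bounds the resulting Edwards-Anderson correlator by the unmeasured spin correlator, also at criticality. For the discrete three-state protocol at the square-lattice critical point, we obtain the same bound for all strengths $\gamma\le0.515$, against a numerical learning threshold of $0.581(1)$. Finally, we prove a $\beta$-independent threshold for unheralded dephasing on any known set of bonds with bounded connected components. Dephasing of all bonds remains open.

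## I. Introduction

A toric code [1] survives the loss of any fraction of its qubits below one half [2]. The reason is geometric: the environment learns nothing about the logical state until the lost qubits percolate. This reasoning fails once the wavefunction is deformed [3]. The bond variables then carry the correlations of a classical Potts model, and even isolated lost qudits hold information about distant parts of the system. For $q\le4$, the range of these correlations diverges at the critical deformation $\beta_c$.

The analogous problem for weak measurements has been studied as a problem of Bayesian inference. For $q=2$, simulations and the marginal irrelevance of measurements indicate that the threshold stays finite up to $\beta_c$ [4,5]. For $q=3,4$, measurements are *relevant*, and a finite threshold rests on an intermediate fixed point found in an expansion in $q-2$ [5], together with simulations at $q=3$ [6]. Sparse perfect measurements are expected to behave similarly [5,7]. Relevance is a real concern, since in codes built from conformal field theories relevant noise is found to have zero threshold [8].

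For the Hamiltonian-deformed toric code, Weinstein and Garratt give field-theoretic and numerical evidence for a finite threshold near criticality [9,10]. They also prove that the post-measurement threshold is independent of the deformation for noise that does not create the condensing anyons [10]. For noise that does create them, we know of no proof that a threshold stays positive up to a continuous topological transition.

In this work we give such a proof for qudit loss. Our starting point is the *higher* Nishimori line, found for the Ising model in Refs. [7,11] and for the Potts model by Patil, Pütz, Mukherjee, Zhu, Trebst and Ludwig [6]. On this line, the Edwards-Anderson (EA) correlator equals the unmeasured spin correlator. We use this identity as a ceiling for other protocols.

Comparisons between channels are familiar from information percolation [12,13], where noisy observations are bounded by sparse perfect ones. We need the opposite direction, which fails on a single bond with an arbitrary prior: a lost qudit can certify a domain wall, and a higher Nishimori measurement never does. We obtain it on the lattice by adapting the differential-inequality method of Aizenman and Grimmett [14].

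### Summary of Results

We use the conventions of Ref. [6], in which $\beta_c=\frac1q\ln(1+\sqrt q)$. The code and the protocols are defined in Sec. II.

**Theorem 1 (memory).** *Fix $q\ge2$ and $\ell\ge1$. There are $\varepsilon_*(q)>0$ and $p_*(q,\ell)>0$ with the following property. For every $0\le\beta<\beta_c$, the deformed code on the $L\times L$ torus has a recovery channel with entanglement fidelity*

$$\mathcal F\ge1-Ce^{-cL}\tag{1}$$

*under any one of these noise models:*

*(a) Each qudit is lost independently with probability $\varepsilon\le\varepsilon_*$, at known locations.*

*(b) Each qudit is measured in a $\hat Z$-diagonal protocol $W$ with $\sum_m\min_gW(m|g)\ge1-\varepsilon_*$, and the outcomes are known.*

*(c) Dephasing of rate $p\le p_*$, with no record kept, acts on a known set of bonds whose connected components have at most $\ell$ bonds.*

*The constants $C,c>0$ may depend on $q$, $\ell$ and $\beta$, but not on $L$.*

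In (c), one may take all bonds inside the squares of a $b\times b$ tiling, which is a fraction $1-1/b$ of the qudits.

**Theorem 2 (learning).** *Consider the $q$-state Potts model with spins $\omega_i$ at $\beta>0$, on a finite connected graph of maximal degree $D$. The bounds*

$$\langle\omega_i\omega_j^{-1}\rangle^2\le\overline{|\langle\omega_i\omega_j^{-1}\rangle_Y|^2}\le\langle\omega_i\omega_j^{-1}\rangle\tag{2}$$

*hold for all $i,j$ if the measurement record $Y$ comes from*

*(a) sparse perfect measurements of density $\varepsilon\le\varepsilon_0$, where $\varepsilon_0>0$ depends only on $q,D,\beta$ and is continuous in $\beta>0$;*

*(b) the discrete protocol with $\gamma^2\le\beta(1-\gamma)$; or*

*(c) the discrete protocol with $q=3$, $\beta\ge1/3$ and $\gamma\le0.515$.*

Case (c) includes the square-lattice critical point $\beta_c=0.3350\ldots$, where Ref. [6] finds the learning transition at $\gamma=0.581(1)$. For $q=2$ and $\gamma\le\tanh\beta$, Eq. (2) already follows from Griffiths' inequality, because the posterior stays ferromagnetic. The posteriors treated here are in general frustrated.

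## II. Learning Setup

### A. Bayesian inference protocols

One framework covers both the Potts model and the toric code. Let $E$ be a set of $n$ bonds, and let $\mathcal C$ be a subgroup of $\mathbb Z_q^E$. The prior distribution on $s\in\mathcal C$ is

$$P(s)=\frac1Z\prod_{e\in E}w(s_e),\qquad w(g)=B^{\delta_{g,0}},\qquad B=e^{q\beta}.\tag{3}$$

Locality is specified by a subgroup $\mathcal S\subseteq\mathcal C$ with a list of generators. Two bonds are *adjacent* if they lie in the support of a common generator. Let $N(A)$ consist of $A$ and all bonds adjacent to it, and choose $k\ge2$ with $|N(\{e\})|\le k$ for all $e$. Let $d$ be the smallest size of a set $A$ on which the restrictions $\mathcal C|_A$ and $\mathcal S|_A$ differ, with $d=\infty$ if there is none.

For the Potts model, write $\omega_i=\zeta^{\sigma_i}$ with $\zeta=e^{2\pi\mathrm i/q}$, and orient the bonds. Then $\mathcal C=\mathcal S$ is the group of gradients $s_{ij}=\sigma_j-\sigma_i$, generated by shifts of single spins. We may take $k=2D$, and $d=\infty$. The observable $\omega_i\omega_j^{-1}$ is a character of $\mathcal C$.

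A protocol $W$ produces an independent outcome on each bond, with law $W(m|s_e)$. We use three families.

- The *sparse* protocol reveals $s_e$ with probability $\varepsilon$, and otherwise returns a blank.
- The *discrete* protocol of Ref. [6] is $W(m|g)=\gamma\delta_{m,g}+(1-\gamma)/q$.
- The *Gaussian* protocol returns $y\in\mathbb R^q$, where $y_a$ is $\delta_{a,g}$ plus independent normal noise of variance $1/(q\Delta)$. Its nonconstant Fourier components are the outcomes of the Gaussian protocol of Ref. [6].

For a record $Y$, we write $\langle\cdot\rangle_Y$ for the posterior average and define

$$Q_Y(f)=\overline{|\langle f\rangle_Y|^2}.\tag{4}$$

We write $Q_W$ for the record of a protocol $W$, and $Q_\varepsilon$ for the sparse protocol. If $Y'$ contains $Y$, then

$$Q_{Y'}(f)-Q_Y(f)=\overline{|\langle f\rangle_{Y'}-\langle f\rangle_Y|^2}\ge0.\tag{5}$$

Taking $Y$ empty gives the lower bound in Eq. (2).

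If $\sum_m\min_gW(m|g)\ge1-\varepsilon$, we can write $W(m|g)=(1-\varepsilon)W_0(m)+\varepsilon W_1(m|g)$ with probability laws $W_0,W_1$. The record of $W$ can then be generated from the sparse record, so

$$Q_W(f)\le Q_\varepsilon(f).\tag{6}$$

### B. Quantum protocols for the $\mathbb Z_q$ toric code

On the $L\times L$ torus with $L\ge3$, let $\mathcal C$ consist of the configurations with zero circulation around every plaquette, and let $\mathcal S$ be the gradients. Here $n=2L^2$ and $k=7$. Also $d=L$, since fewer than $L$ bonds contain no noncontractible cycle.

The $q^2$ sectors $h\in\mathcal C/\mathcal S$ label an orthonormal basis of the deformed code,

$$|h\rangle=\sum_{s\in h}\sqrt{P(s|h)}\,|s\rangle.\tag{7}$$

The characters of $\mathcal C/\mathcal S$ are the logical $\hat Z$ operators. A protocol $W$ acts on each qudit through the Kraus operators $\sum_g\sqrt{W(m|g)}\,|g\rangle\langle g|$. A lost qudit is traced out. Dephasing is the channel

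$$\rho\mapsto(1-p)\rho+\frac p{q-1}\sum_{j=1}^{q-1}\hat Z^j\rho\hat Z^{-j}.$$

The entanglement fidelity $\mathcal F$ is the probability that a maximally entangled state of the code and a reference is found intact after noise and recovery. It is averaged over the record.

## III. Higher Nishimori Protocols

We first state the higher Nishimori identity in the form we need. The Gaussian case is due to Refs. [6,7,11], and Ref. [7] also gives a criterion for other Ising protocols. We include a short proof without replicas.

Let $\mathbb Z_q$ act on the outcomes by maps $m\mapsto m+t$ that preserve a measure $\mu$. Suppose that positive functions $F_m$ satisfy $F_{m+t}(g)=F_m(g-t)$ and

$$\int d\mu(m)\,F_m(g)F_m(g')=w(g-g').\tag{8}$$

Then $W(m|g)=F_m(g)F_m(0)/w(g)$ is a probability density with respect to $\mu$. We call it a *higher Nishimori protocol*.

**Lemma 1.** *For such a protocol, $Q_W(\chi)=\langle\chi\rangle$ for every character $\chi$ of $\mathcal C$.*

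*Proof.* Write $F_{\vec m}(s)=\prod_eF_{m_e}(s_e)$ and $Z_\chi(\vec m)=\sum_{s\in\mathcal C}\chi(s)F_{\vec m}(s)$. The joint density of $s$ and $\vec m$ is $F_{\vec m}(s)F_{\vec m}(0)/Z$. Hence

$$Q_W(\chi)=\frac1Z\int d\mu\,F_{\vec m}(0)\frac{|Z_\chi(\vec m)|^2}{Z_1(\vec m)}.$$

A shift of $\vec m$ by $t\in\mathcal C$ leaves the ratio unchanged and turns $F_{\vec m}(0)$ into $F_{\vec m}(-t)$. Averaging over $t$ replaces this factor by $Z_1(\vec m)/|\mathcal C|$. By Eq. (8),

$$Q_W(\chi)=\frac1{Z|\mathcal C|}\sum_{s,s'\in\mathcal C}\chi(s-s')\prod_ew(s_e-s'_e)=\langle\chi\rangle.\qquad\square$$

We use two examples. In the first, $z\in\mathbb R^q$ is standard normal and $F_z(g)=\exp(\sqrt{q\beta}\,z_g-q\beta/2)$. Setting $y_a=z_a/\sqrt{q\beta}-\delta_{a,0}$ gives the Gaussian protocol on the line $\Delta=\beta$.

The second has $q$ outcomes, each of $\mu$-mass $1/(2x+q-2)$:

$$F_m(g)=x^{\delta_{m,g}},\qquad x=B+\sqrt{(B-1)(B+q-1)}.\tag{9}$$

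Equation (8) holds because $x^2+q-1=B(2x+q-2)$.

## IV. Trading Sparse Measurements for Noisy Ones

We now turn to the main comparison. Let $W$ have finitely many outcomes, all of positive probability. Assume that there are $M\ge1$ and $0<\tau\le1$ with

$$\frac{w(g)}{w(g')}\le M,\qquad\frac{w(g)W(m|g)}{w(g')W(m|g')}\le M,\qquad\|Wv\|_2\ge\tau\|v\|_2\tag{10}$$

for all $g,g',m$ and all $v\in\mathbb C^q$. Set

$$K=\frac{qM^k}{\tau^2},\qquad\varepsilon_0=\frac1{18k^2K}.\tag{11}$$

**Lemma 2.** *For $\varepsilon\le\varepsilon_0$ and every function $f$ on $\mathcal C$ with $|f|\le1$,*

$$Q_\varepsilon(f)\le Q_W(f)+n(k^2\varepsilon)^d.\tag{12}$$

*The last term is absent if $d=\infty$.*

The lemma assumes no decay of correlations, which is why it applies at criticality.

For the proof, let $\mathcal Q(\eta,\xi)$ be the value of $Q_Y(f)$ when the bonds in $\eta$ are revealed and those in $\xi$ are measured with $W$. By Eq. (5), it increases with both sets. Its values lie in $[0,1]$.

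### A. A local inequality

Suppose that $|A|<d$, $\eta\cap N(A)=\emptyset$ and $\xi\cap A=\emptyset$. We claim that

$$\mathcal Q(\eta\cup A,\xi)-\mathcal Q(\eta,\xi)\le K^{|A|}\big[\mathcal Q(\eta,\xi\cup A)-\mathcal Q(\eta,\xi)\big].\tag{13}$$

Condition on $Y=(s_\eta,m_\xi)$, and let $\pi$ be the posterior law of $s_A$. Take $a,a'\in\mathcal C|_A$. Since $|A|<d$, some $t\in\mathcal S$ restricts to $a'-a$ on $A$. After dropping the generators that do not meet $A$, we may assume that $t$ is supported in $N(A)$.

The shift $s\mapsto s+t$ preserves $s_\eta$ and changes the posterior weight by a factor of at most $M^{k|A|}$. Some pattern has probability at least $q^{-|A|}$, so

$$\pi(a)\ge(qM^k)^{-|A|}\quad\text{for all }a\in\mathcal C|_A.$$

Put $v(a)=\big\langle(f-\langle f\rangle_Y)\,\mathbf 1[s_A=a]\big\rangle_Y$. By Eq. (5), the conditional gain from revealing $A$ is

$$\sum_{a\in\mathcal C|_A}\frac{|v(a)|^2}{\pi(a)}\le(qM^k)^{|A|}\|v\|_2^2.$$

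The conditional gain from measuring $A$ with $W$ is

$$\sum_{m_A}\frac{|(W^{\otimes A}v)(m_A)|^2}{(W^{\otimes A}\pi)(m_A)}\ge\|W^{\otimes A}v\|_2^2\ge\tau^{2|A|}\|v\|_2^2,$$

because the denominators are probabilities. Averaging over $Y$ proves Eq. (13).

### B. A differential inequality

Let $\eta$ and $\xi$ be independent Bernoulli sets of densities $\varepsilon\le\varepsilon_0$ and $\theta$, and define $\Phi(\varepsilon,\theta)=\mathbb E\,\mathcal Q(\eta,\xi)$. Differentiating this polynomial gives

$$\partial_\varepsilon\Phi=\sum_e\mathbb E\big[\mathcal Q(\eta\cup e,\xi)-\mathcal Q(\eta\setminus e,\xi)\big],\tag{14}$$

$$\partial_\theta\Phi=\sum_eI_e,\qquad I_e=\mathbb E\big[\mathcal Q(\eta,\xi\cup e)-\mathcal Q(\eta,\xi\setminus e)\big].$$

We compare the two derivatives for $1/3\le\theta\le2/3$. A connected set of $j$ bonds can be traversed from any of its bonds in $2(j-1)$ steps. Hence at most $k^{2(j-1)}$ such sets contain a given bond.

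Fix $e$, and split its term in Eq. (14) according to the connected component $A$ of $e$ in $\eta\cup e$. A component with $|A|\ge d$ contains a connected set of exactly $d$ bonds through $e$. These components therefore contribute at most $(k^2\varepsilon)^{d-1}$ in total.

Now fix a connected set $A\ni e$ with $|A|<d$. The event that $A$ is the component of $e$ has probability at most $\varepsilon^{|A|-1}$. It is independent of $\xi$ and of $\eta^\circ=\eta\setminus N(A)$. On this event,

$$\mathcal Q(\eta\cup e,\xi)=\mathcal Q(\eta^\circ\cup A,\xi\setminus A),\qquad\mathcal Q(\eta\setminus e,\xi)\ge\mathcal Q(\eta^\circ,\xi\setminus A).$$

The equality holds because measuring a revealed bond adds nothing. By Eq. (13), the contribution of $A$ is at most $\varepsilon^{|A|-1}K^{|A|}J_A$, where

$$J_A=\mathbb E\big[\mathcal Q(\eta^\circ,\xi\cup A)-\mathcal Q(\eta^\circ,\xi\setminus A)\big].$$

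Expand $J_A$ by adding the bonds $e'\in A$ to $\xi\setminus A$ one at a time. The term for $e'$ is the expectation defining $I_{e'}$, conditioned on $\eta\cap N(A)=\emptyset$ and on a prescribed value of $\xi\cap(A\setminus e')$. This condition has probability at least $(1-\varepsilon)^{k|A|}3^{-|A|}\ge6^{-|A|}$. The integrand is nonnegative, so

$$J_A\le6^{|A|}\sum_{e'\in A}I_{e'}.$$

Sum over $A$ and over the $|A|$ choices of $e$. Since $6Kk^2\varepsilon\le1/3$, the coefficient of each $I_{e'}$ is at most

$$6K\sum_{j\ge1}j\,(6Kk^2\varepsilon)^{j-1}\le14K.$$

We arrive at

$$\partial_\varepsilon\Phi\le14K\,\partial_\theta\Phi+n(k^2\varepsilon)^{d-1}.\tag{15}$$

The line $\theta=2/3-14K\varepsilon$ stays above $1/3$ for $\varepsilon\le\varepsilon_0$. Integrating Eq. (15) along it, and using monotonicity in $\theta$, gives

$$\Phi(\varepsilon,0)\le\Phi(\varepsilon,\tfrac23-14K\varepsilon)\le\Phi(0,1)+n(k^2\varepsilon)^d.$$

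This is Eq. (12). $\square$

### C. The Edwards-Anderson correlator

For $\beta>0$, apply Lemma 2 to the protocol of Eq. (9). We may take $M=x$, because $B\le x$ and $w(g)W(m|g)\propto F_m(g)$.

The matrix $W$ is a product of three factors. They are a diagonal matrix with entries at least $1$, the symmetric matrix $x^{\delta_{m,g}}$ with smallest eigenvalue $x-1$, and a diagonal matrix with entries at least $1/(x^2+q-1)$. We may thus take $\tau=(x-1)/(x^2+q-1)$. Lemmas 1 and 2 now give, for every character $\chi$,

$$Q_\varepsilon(\chi)\le\langle\chi\rangle+n\,18^{-d}\qquad\text{if}\qquad\varepsilon\le\varepsilon_0=\frac{(x-1)^2}{18k^2q\,x^k(x^2+q-1)^2}.\tag{16}$$

With $d=\infty$, this proves Theorem 2(a).

Equation (2) passes to the infinite-volume free state. One first restricts the record to a finite window and takes the volume to infinity. One then enlarges the window, using martingale convergence. On the square lattice with $q\le4$, the critical spin correlator tends to zero [15], so there is no EA order at $\beta_c$ in the cases of Theorem 2. Whenever the spin and EA scaling dimensions $X_\sigma$ and $X_2$ exist, they satisfy $X_\sigma\le X_2\le2X_\sigma$ in these cases.

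Lemma 2 also gives a form of universality. It applies to the discrete protocol with any $0<\gamma<1$, taking $\tau=\gamma$. Any Gaussian record yields such a discrete record by keeping the index of its largest component. Together with Eq. (6), this shows that each of our three families, at any nonzero strength, has a Potts EA correlator at least as large as the other two at small enough strength. If $X_2$ exists, its limit at vanishing measurement strength is therefore the same for all three.

## V. Threshold of the Deformed Toric Code

In this section, sums over $\chi\ne1$ run over the nontrivial characters of $\mathcal C/\mathcal S$. Define

$$\delta_0=\sum_{\chi\ne1}\langle\chi\rangle,\qquad\delta_Y=\sum_{\chi\ne1}Q_Y(\chi).$$

Each $\langle\chi\rangle$ is nonnegative by Lemma 1.

### A. From learning to recovery

A measurement with record $Y$ maps the states $|h\rangle$ to orthogonal vectors of squared norm $P(Y|h)$. The recovery rotates these back to the directions $|h\rangle$. The resulting logical Kraus operators are diagonal, with entries $\sqrt{P(Y|h)}$. We claim that the fidelity satisfies

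$$\mathcal F_Y=\sum_Y\Big(\frac1{q^2}\sum_h\sqrt{P(Y|h)}\Big)^2\ge\frac1{(1+\delta_0)(1+\delta_Y)}.\tag{17}$$

To see this, let $u=q^2P(h|Y)$, where $Y$ has law $P(Y)$ and $h$ is independent and uniform. Then $\mathbb Eu=1$, and Parseval's identity gives $\mathbb Eu^2=1+\delta_Y$. Fourier inversion gives $q^2P(h)\le1+\delta_0$. By the Cauchy-Schwarz inequality,

$$\sqrt{\mathcal F_Y}\ge\sum_Y\sqrt{P(Y)}\,\frac1{q^2}\sum_h\sqrt{P(Y|h)}\ge\frac{\mathbb E\sqrt u}{\sqrt{1+\delta_0}}.$$

Hölder's inequality gives $1\le(\mathbb E\sqrt u)^2\,\mathbb Eu^2$, and Eq. (17) follows.

Appendix A shows that loss is as correctable as the sparse measurement of the same density, up to a small error:

$$\mathcal F_{\rm loss}\ge\mathcal F_Y-2L^2(49\varepsilon)^L.\tag{18}$$

### B. The unmeasured code

We use two published results on the square-lattice random-cluster model with cluster weight $q\ge1$. Its critical bond parameter is $\sqrt q/(1+\sqrt q)$ [16]. Below this value, the probability that the center of a box connects to its wired boundary decays exponentially in the size of the box [17].

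Say that a set of bonds *winds* if it contains a noncontractible cycle. A winding set connects some vertex to distance $\lfloor L/3\rfloor$. By comparison with wired boundary conditions and a union bound, subcritical winding has exponentially small probability in $L$. This includes Bernoulli percolation of density below $1/2$.

Following Edwards and Sokal [18], put each bond with $s_e=0$ into a set $O$ independently with probability $1-1/B$. The partition function of sector $h$ becomes

$$Z^{(h)}=\sum_O(B-1)^{|O|}\,\#\{s\in h:s_O=0\}.$$

For $h=0$, the summands are proportional to the random-cluster measure $\phi$ with parameter $1-1/B$. This measure is subcritical for $\beta<\beta_c$.

If $O$ does not wind, every $s\in\mathcal C$ agrees on $O$ with a gradient, so the count is the same in all sectors. Hence $Z^{(h)}\ge Z^{(0)}\,\phi(O\text{ does not wind})$, and

$$\delta_0=q^2Z^{(0)}/Z-1\le Ce^{-cL}\qquad(\beta<\beta_c).\tag{19}$$

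### C. A threshold for the whole phase

Let $\varepsilon_*$ be the minimum of $\varepsilon_0$ in Eq. (16), with $k=7$, over $3/2\le B\le1+\sqrt q$. By continuity, $0<\varepsilon_*\le1/882$. We show that

$$\sum_{\chi\ne1}Q_\varepsilon(\chi)\le Ce^{-cL}\qquad(\varepsilon\le\varepsilon_*,\ 0\le\beta<\beta_c).\tag{20}$$

For $B\ge3/2$, this follows from Eqs. (16) and (19).

For $B<3/2$, give the observer $O$ as well as the values on the revealed set $\eta$. The posterior is then uniform on a coset of $\{s\in\mathcal C:s_{O\cup\eta}=0\}$. Unless $O\cup\eta$ winds, this subgroup meets every sector, and all $\chi\ne1$ average to zero. The set $O\cup\eta$ is dominated by Bernoulli percolation of density $1-(1-\varepsilon)/B<2/5$. This proves Eq. (20).

Equations (17)–(20) prove Theorem 1(a). Together with Eq. (6), they prove Theorem 1(b). Part (c) is derived from Eq. (20) in Appendix B.

## VI. Explicit Bounds for the Discrete Protocol

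For the discrete protocol, a direct comparison with the Gaussian line $\Delta=\beta$ gives much better constants.

Suppose that a linear map $T$ sends functions $H$ of one discrete outcome to functions $TH$ of one Gaussian outcome. Suppose also that, for every input $g$, it preserves the mean and does not increase the variance. It is then a contraction between the two conditional $L^2$ spaces. Its tensor power therefore preserves the mean and does not increase the second moment, given any $s$.

Apply this to $H=\langle\chi\rangle_{\vec m}$, and write $Q_\gamma=\mathbb E|H|^2$. Lemma 1 gives

$$Q_\gamma=\mathbb E[\chi H^*]=\mathbb E\big[\langle\chi\rangle_{\vec y}\,(T^{\otimes E}H)^*\big]\le\sqrt{\langle\chi\rangle\,Q_\gamma}.$$

Thus $Q_\gamma\le\langle\chi\rangle$. It remains to construct $T$.

**General $q$.** Let $H_0$ and $V$ be the mean and variance of $H$ under the uniform law. Take

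$$TH=H_0+\gamma\sum_a\big(H(a)-H_0\big)y_a.$$

This has the correct mean, and its variance is $\gamma^2V/\beta$. The discrete outcome is resampled uniformly with probability $1-\gamma$, so $H$ has variance at least $(1-\gamma)V$. This proves Theorem 2(b).

**The case $q=3$.** Let $z=\sum_a\zeta^ay_a$. It equals $\zeta^g+n_1+\mathrm in_2$, where $n_1,n_2$ are independent centered normal variables of variance $1/(2\beta)\le3/2$. Since $\zeta^{-2}=\zeta$, the variable

$$v=\frac{11z+(z^*)^2}{12}$$

has mean $\zeta^g$. So does $\zeta^m/\gamma$. At $g=0$,

$$v-1=\frac{13n_1+n_1^2-n_2^2}{12}+\mathrm i\,\frac{9n_2-2n_1n_2}{12}.$$

For both variables, the real and imaginary parts are uncorrelated at $g=0$. Their variances are:

| Variable | Real part | Imaginary part |
|---|---|---|
| $v$ | at most $175/96<1.823$ | at most $29/32<0.907$ |
| $\zeta^m/\gamma$ | $(1-\gamma)(1+2\gamma)/(2\gamma^2)$ | $(1-\gamma)/(2\gamma^2)$ |

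The entries of the second row decrease with $\gamma$. At $\gamma=0.515$, they exceed $1.856$ and $0.914$. The covariance matrix of $v$ is therefore bounded by that of $\zeta^m/\gamma$. Changing $g$ rotates both matrices by the same angle.

The functions $1,\zeta^m,\zeta^{-m}$ form a basis, and we let $T$ map them to $1,\gamma v,\gamma v^*$. This proves Theorem 2(c). $\square$

These comparisons hold for any $\mathcal C$. By Eqs. (17) and (19), the toric code also satisfies Eq. (1) in both parameter ranges, provided that $\beta<\beta_c$.

## VII. Discussion and Outlook

The higher Nishimori identity holds only for finely tuned measurements, but it bounds the effect of all sufficiently weak single-bond measurements. The comparison is local and the identity is exact, so the correlation length never enters the threshold. It enters only the rate at which the fidelity approaches one. Equation (16) also uses no planarity. It bounds what sparse measurements reveal about the logical $\hat Z$ operators of any CSS code with bounded $k$, deformed by the weight of Eq. (3).

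Three questions remain. First, our loss threshold is far from sharp. For $q=3$, Eq. (16) gives $\varepsilon_*\approx4\times10^{-11}$, and it would be useful to locate the true value numerically. Second, we give no efficient implementation of the recovery.

Third, Ref. [6] notes that the dephasing threshold of the critically deformed $\mathbb Z_3$ code is unknown. Theorem 1(c) allows dephasing on any fixed fraction of the qudits below one, in a suitable pattern. Our $p_*$ tends to zero as this fraction tends to one, however, so we have not proved a uniform threshold for dephasing on all bonds.

## Appendix A: Recovery after Loss

Let $\eta$ be the lost set. Call it *good* if every element of $\mathcal C$ supported in $\eta$ lies in $\mathcal S$.

Suppose that some $t\in\mathcal C\setminus\mathcal S$ is supported in $\eta$. Split its support into components, joining bonds that share a plaquette. The restriction of $t$ to each component lies in $\mathcal C$, and one of these restrictions is not a gradient. It has nonzero circulation along $L$ disjoint parallel cycles, so it has at least $L$ bonds. By the counting in Sec. IV B, the probability that $\eta$ is not good is at most $2L^2(49\varepsilon)^L$.

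Now let $\eta$ be good, and write $s=(a,b)$ with $a=s_\eta$. The surviving configuration $b$ determines the sector $h$. It also determines the class $\alpha$ of $a$ modulo the elements of $\mathcal S$ supported in $\eta$. The values of $a$ compatible with $b$ are exactly the members of $\alpha$. Since the weight of Eq. (3) factorizes,

$$|h\rangle=\sum_\alpha\sqrt{P(\alpha|h)}\;|\alpha\rangle_\eta\otimes|h,\alpha\rangle_{E\setminus\eta}.$$

Here $|\alpha\rangle\propto\sum_{a\in\alpha}\prod_{e\in\eta}\sqrt{w(a_e)}\,|a\rangle$ does not depend on $h$. The normalized states $|h,\alpha\rangle$ have disjoint supports.

The recovery measures $\alpha$ on the surviving qudits and maps $|h,\alpha\rangle$ to $|h\rangle$. Its logical Kraus operators are diagonal, with entries $\sqrt{P(\alpha|h)}$.

Finally, $P(a|h)=P(\alpha|h)P(a|\alpha)$, and the last factor does not depend on $h$. The sum in Eq. (17) is therefore the same for the record $\alpha$ as for the record $a$. For good $\eta$, this recovery thus has the same fidelity as the recovery from a perfect measurement of $\eta$. Averaging over $\eta$ proves Eq. (18). $\square$

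## Appendix B: Dephasing without a Measurement Record

Dephasing is realized by the isometry $|g\rangle\mapsto|g\rangle|\varphi_g\rangle$, where

$$|\varphi_g\rangle=\sqrt{1-p}\,|0\rangle+\sqrt{\frac p{q-1}}\sum_{j=1}^{q-1}\zeta^{jg}|j\rangle.$$

Let $|\varphi_s\rangle$ be the product of these states over the dephased bonds, and define

$$\rho_\chi=\sum_sP(s)\chi(s)|\varphi_s\rangle\langle\varphi_s|.$$

For $L>\ell$ and $p\le p_*(q,\ell)$, we will show that

$$\|\rho_\chi\|_1^2\le Q_{\varepsilon_*}(\chi)\qquad(0\le\beta\le\beta_c).\tag{B1}$$

The environment may now be measured collectively. We handle this with the quadratic form $[H]_\rho=\|\rho^{1/4}H\rho^{1/4}\|_2^2$, whose behavior under tensor products was used for quantum $\chi^2$ divergences in Ref. [19]. By Hölder's inequality, $[H]_\rho\le\|H\|^2$ for every state $\rho$.

**Decoupling the components.** Write $s=t^h+\nabla\sigma$, with a fixed representative $t^h$ for each sector. By Eqs. (8) and (9),

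$$w(t^h_e+\sigma_j-\sigma_i)\propto\sum_mF_m(\sigma_j+t^h_e)F_m(\sigma_i).$$

Regard these summation indices as auxiliary variables. Given them and $h$, the spins are independent, and each value has probability at least $1/(qx^4)$.

Distinct components of the dephased set share no vertex. The prior is thus a mixture of laws under which the bond patterns on these components are independent. Since $\ell<L$, the possible patterns on a component are its gradients. Each has probability at least $c_0=(qx_c^4)^{-\ell-1}$, where $x_c$ is the value of $x$ at $\beta_c$.

**One component.** Let $\pi\ge c_0$ be a law on its patterns $a$, and let $\rho=\sum_a\pi(a)|\varphi_a\rangle\langle\varphi_a|$. For any operator $H$, define

$$\psi(a)=\langle\varphi_a|H|\varphi_a\rangle,\qquad\bar\psi=\mathbb E_\pi\psi,\qquad f=\psi-\bar\psi.$$

Since $\operatorname{Tr}\rho H=\bar\psi$, we have $[H]_\rho=|\bar\psi|^2+[H-\bar\psi]_\rho$.

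Put $V=\sum_a\sqrt{\pi(a)}\,|\varphi_a\rangle\langle a|$ and $\Gamma=V^\dagger V$, and regard $f$ as a diagonal matrix. The polar decomposition $V=U\Gamma^{1/2}$ gives $V=\rho^{1/4}U\Gamma^{1/4}$. By the Cauchy-Schwarz inequality,

$$\mathbb E_\pi|f|^2=\operatorname{Tr}\big[Vf^*V^\dagger(H-\bar\psi)\big]\le[f]_\Gamma^{1/2}\,[H-\bar\psi]_\rho^{1/2}.$$

At $p=0$, the matrix $\Gamma$ is the projector onto $\sqrt\pi$, so $[f]_\Gamma=0$ for every centered $f$. There are finitely many component shapes. For each shape, the pairs $(\pi,f)$ with $\pi\ge c_0$, $\mathbb E_\pi f=0$ and $\mathbb E_\pi|f|^2=1$ form a compact set. Continuity therefore gives $[f]_\Gamma\le\kappa(p)\,\mathbb E_\pi|f|^2$, where $\kappa(p)\to0$ as $p\to0$ and the function $\kappa$ depends only on $q$ and $\ell$. Hence

$$\mathbb E_\pi|f|^2\le\kappa(p)\,[H-\bar\psi]_\rho.\tag{B2}$$

The sparse protocol of density $\varepsilon_*$ reveals the whole component with a probability $r\ge\varepsilon_*^\ell$. Define $TH=\psi(0)+[\psi(a)-\psi(0)]/r$ when it does, and $TH=\psi(0)$ otherwise. The linear map $T$ does not depend on $\pi$, and $\mathbb E[TH|a]=\psi(a)$. Using $|f(0)|^2\le\mathbb E_\pi|f|^2/c_0$, we find

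$$\mathbb E|TH|^2=\mathbb E_\pi|\psi|^2+\Big(\frac1r-1\Big)\mathbb E_\pi|\psi-\psi(0)|^2\le|\bar\psi|^2+\frac2{c_0r}\,\mathbb E_\pi|f|^2.$$

Choose $p_*$ so that $\kappa(p)\le c_0\varepsilon_*^\ell/2$ for all $p\le p_*$. Then Eq. (B2) gives $\mathbb E|TH|^2\le[H]_\rho$.

**All components.** Inequalities between positive quadratic forms are preserved by tensor products. Let $\mathbf T$ be the tensor product of the maps $T$, and let $H$ be any operator on the full environment. Under each product law in the mixture, $\mathbb E|\mathbf TH|^2\le\|H\|^2$. The map $\mathbf T$ is the same for all these laws, so the bound also holds under $P$.

Moreover, $\mathbf TH$ is a function of the sparse record $Y$, and its mean given $s$ is $\langle\varphi_s|H|\varphi_s\rangle$. Thus

$$|\operatorname{Tr}\rho_\chi H|=\big|\mathbb E[\langle\chi\rangle_Y\,\mathbf TH]\big|\le Q_{\varepsilon_*}(\chi)^{1/2}\|H\|,$$

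which proves Eq. (B1).

**Recovery.** Set $\delta=\sum_{\chi\ne1}\|\rho_\chi\|_1$. By Eqs. (20) and (B1), it is exponentially small in $L$. Let $\rho^{(h)}$ be the state of the environment for input $|h\rangle$. Fourier inversion gives $\|q^2P(h)\rho^{(h)}-\rho_1\|_1\le\delta$. Taking the trace gives $|q^2P(h)-1|\le\delta$, so $\|\rho^{(h)}-\rho_1\|_1\le2\delta$.

Fix a purification $|\Omega\rangle$ of $\rho_1$. By Uhlmann's theorem and the Fuchs-van de Graaf inequality [20], an isometry on the qudits maps the joint output for $|h\rangle$ to $|h\rangle|\Omega_h\rangle$, with $\langle\Omega|\Omega_h\rangle\ge1-\delta$. Dephasing preserves the sectors, so these isometries act on orthogonal subspaces and combine into one. Discarding its ancilla gives a recovery with

$$\mathcal F=\Big\|\frac1{q^2}\sum_h|\Omega_h\rangle\Big\|^2\ge1-2\delta.$$

The sizes $L\le\ell$ are absorbed into $C$. This proves Theorem 1(c). $\square$
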